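# Small neighborhoods can reverse the Hellinger integral estimator of the central subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yin and Critchley estimate the central subspace from a local approximation to the Hellinger integral of order two. They use $k$ nearest neighbors in the joint space of the response and the $p$ predictors, and suggest $k$ between $2p$ and $4p$. We ask what this estimator converges to. Consider $p\ge4$ standard normal predictors, a smooth regression function of polynomial growth and additive normal error. If $k=o(n^{4/(p+5)})$ and a constant depending only on $(p,k)$ is positive, the leading eigenvectors converge to the orthogonal complement of the central subspace, and the discarded ones recover it. We prove positivity for all large $k$, for $k=2p$ when $p\ge8$, and for the whole suggested range when $p\ge91$. The exponent $4/(p+5)$ is sharp in the normal linear model. We also show that equivariant rules with a bounded neighborhood all have the same leading term up to a scalar. Cancelling this term gives a five-neighbor estimator that, for $p\ge8$ and known structural dimension, recovers the central subspace for smooth, positive, light-tailed joint densities without a linearity condition.

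Key Words: Central Subspace; Hellinger Integral; Local Dependence; Nearest Neighbors.

## 1 Introduction

A plot of a response $Y$ against a few linear combinations of a $p\times1$ predictor $X$ is only as informative as the combinations chosen. A subspace $\mathcal S$ loses nothing if $Y$ and $X$ are independent given the projection $P_{\mathcal S}X$. The smallest such subspace, when there is one, is the central subspace $\mathcal S_{Y|X}$, and we write $d$ for its dimension (Cook 1998).

Local estimators of $\mathcal S_{Y|X}$ can be sorted by the variables that define a neighborhood. *Sliced inverse regression* (Li 1991) localizes the response. It needs a linearity condition on $X$, but neighborhoods of bounded size suffice for root-$n$ consistency (Hsing 1999). *Minimum average variance estimation* (Xia, Tong, Li and Zhu 2002), its density version (Xia 2007) and *sliced regression* (Wang and Xia 2008) smooth over the predictor. They avoid linearity by using neighborhoods that grow with the sample size $n$. The third possibility is to search for neighbors in $(X,Y)$ jointly. Wang, Yin and Critchley (manuscript, henceforth WYC; see also their 2015 article) show that $\mathcal S_{Y|X}$ maximizes the Hellinger integral of order two,
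$$H(u)=\mathbb E\left\{\frac{p(Y,u^TX)}{p(Y)\,p(u^TX)}\right\}.$$
They replace the ratio at each observation by a ratio of moments of its $k$ nearest neighbors, maximize this over directions, and pool the maximizers. The method is fast and does well in their simulations. Their theory concerns the population criterion, and we know of no limit theorem for the algorithm.

Here we supply one. For $p\ge4$, smooth light-tailed densities and small $k$, the pooled matrix estimates a multiple of a weighted Fisher information matrix. The main difficulty is the sign of the multiple, which we prove to be negative for the values of $k$ listed in the abstract. With standard normal predictors and additive normal error, the algorithm then ranks the relevant directions last. This happens even in the normal linear model with $p=10$ and $k=20$, where $H$ is finite and WYC's assumptions hold. We locate the order of $k$ at which the ranking is restored in that model, and construct a jointly local estimator that is consistent with bounded $k$.

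The closest earlier calculation is the bias expansion for nearest neighbor entropy estimators of Berrett, Samworth and Yuan (2019), whose leading coefficient is a scalar analogue of our information matrix. The unweighted matrix is the density information matrix of Hui and Lindsay (2010), which Hofmeyr (2026) estimates from pairs of nearest neighbors. None of these works treats averages of local eigenvectors. Our consistent estimator targets the local dependence function of Holland and Wang (1987), whose link with local covariance is due to Jones (1996). Baptista, Marzouk and Zahm (2022) use the same mixed derivative for dimension reduction when the likelihood is available.

Section 2 gives the limits of the WYC estimator. Section 3 covers general local rules and the new estimator. Two examples are worked out in Section 4, and Section 5 lists what remains open. The main proofs are in the Appendix.

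## 2 The Hellinger integral estimator

### 2.1 Notation and definition

Let $Y$ be scalar, let $D=p+1$, and let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)\in\mathbb R^D$, with density $f$. The following condition is assumed throughout.

**(R)** The density $f$ is positive and $C^4$ on $\mathbb R^D$. The derivatives of $\log f$ of orders one to four grow at most polynomially, and $f(z)\le Ce^{-|z|^b}$ for some $C,b>0$.

Put $s=\nabla\log f$ and $A=\nabla^2f/f$, with blocks $s_x,s_y$ and $A_{xx},A_{xy},A_{yy}$. For a $p\times p$ matrix $B$, write $B^\circ=B-p^{-1}\mathrm{tr}(B)I_p$. The local dependence function is
$$\gamma=\partial_y\nabla_x\log f=A_{xy}-s_xs_y .$$
The law of $Y$ given $X=x$ depends only on $P_{\mathcal S}x$ exactly when all the continuous ratios $f(x,y)/f(x,y')$ do. This happens exactly when $\gamma$ takes its values in $\mathcal S$. Hence the central subspace exists, and
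$$\mathcal S_{Y|X}=\mathrm{Span}\{\gamma(z):z\in\mathbb R^D\}.\tag{2.1}$$

For an observation $Z_i$, let $Z_{(1)},\dots,Z_{(k)}$ be its $k$ nearest neighbors among the other observations, and let $h$ be the distance to the next one. The scaled displacements $v_j=(\xi_j,\zeta_j)=(Z_{(j)}-Z_i)/h$ lie in the unit ball $\mathbb B$ of $\mathbb R^p\times\mathbb R$. With $w_j=\zeta_j^2$ and $k>p$, define
$$S=\sum_{j=1}^k\xi_j\xi_j^T,\qquad T=\sum_{j=1}^kw_j\xi_j\xi_j^T .$$
In the non-centered version, which is the one WYC report, the local matrix of their Section 3.2 is a positive multiple of $S^{-1}T$. Its dominant unit eigenvector $\eta=\eta_i$ maximizes $u^TTu/u^TSu$. The estimator $\hat{\mathcal S}$ is the span of the $d$ leading eigenvectors of
$$\hat M=\frac1n\sum_{i=1}^n\eta_i\eta_i^T .$$
We take $d$ as known and use the predictors on a fixed scale. For $X\sim N(0,I_p)$ this agrees with the population standardization in WYC. Convergence of subspaces means convergence of their projections in probability.

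### 2.2 Properties of a flat neighborhood

Let $\mathbb E_0$ denote expectation when $v_1,\dots,v_k$ are independent and uniform on $\mathbb B$. In that case $\eta$ is uniformly distributed, up to sign. Its response to a slightly curved density is governed by
$$\kappa_{p,k}=\mathbb E_0\{p^{-1}\mathrm{tr}(S)-\eta^TS\eta\}.$$
A positive value means that $\eta$ tends to avoid directions in which the neighbors are widely spread.

**Proposition 1** *Let $p\ge4$.*

1. *For every $k>p$,*
$$\kappa_{p,k}>\frac{k}{p+3}-\frac{9(k-p+1)}{7p}.$$
2. *As $k\to\infty$, $\kappa_{p,k}/\sqrt k$ tends to a finite positive limit.*

Write $\mathcal K_p=\{k>p:\kappa_{p,k}>0\}$. This set contains all sufficiently large integers, and every $k$ with
$$p<k\le\frac{9(p+3)(p-1)}{2p+27}.\tag{2.2}$$
The range (2.2) reaches $2p$ when $p\ge8$, $3p$ when $p\ge22$, and $4p$ when $p\ge91$.

### 2.3 Links with the central subspace

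Put $\nu=1-2/D$ and
$$J=\int f^{\nu}\,s_xs_x^T\,dz .$$

**Theorem 2** *Assume (R) and $p\ge4$. Let $k=k_n\in\mathcal K_p$ satisfy $k=o(n^{4/(p+5)})$, a fixed $k$ being allowed. Then*
$$\hat M=p^{-1}I_p-c_n\{J^\circ+o_P(1)\},$$
*where $c_n>0$ is nonrandom and $c_n\asymp\sqrt k\,(k/n)^{2/D}$.*

The algorithm thus prefers directions of *least* weighted information. Consider the model
$$Y=g(X)+\sigma\epsilon,\qquad (X,\epsilon)\sim N(0,I_D),\quad\sigma>0,\tag{2.3}$$
where $g$ is $C^4$ and its derivatives up to order four grow at most polynomially. Condition (R) holds, and $\gamma=\nabla g/\sigma^2$. Also $s_x=-x+\epsilon\nabla g(x)/\sigma$, and $(X,\epsilon)\sim N(0,I_D/\nu)$ under the density proportional to $f^\nu$. So $J$ is a positive multiple of
$$I_p+\sigma^{-2}\,\mathbb E\{\nabla g(X/\sqrt\nu)\,\nabla g(X/\sqrt\nu)^T\}.\tag{2.4}$$
By (2.1), the second term has column space $\mathcal S_{Y|X}$. Continuity of spectral projections now gives the reversal.

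**Corollary 3** *In model (2.3), let $1\le d<p$ and let $p$ and $k$ be as in Theorem 2.*

1. *The span of the $p-d$ leading eigenvectors of $\hat M$ converges to $\mathcal S_{Y|X}^\perp$. Hence $\hat{\mathcal S}$ is inconsistent, and $P_{\hat{\mathcal S}}P_{\mathcal S_{Y|X}}\to0$ in probability if $2d\le p$.*
2. *The span of the $d$ trailing eigenvectors converges to $\mathcal S_{Y|X}$.*

### 2.4 From small to large neighborhoods

Within one neighborhood, curvature of the density has an effect of order $h^2$, and sampling error has order $k^{-1/2}$. These balance when $k\asymp n^{4/(p+5)}$. Beyond this order, each local direction has a limit of its own.

**Theorem 4** *Assume (R) and $p\ge4$. Let $k/n^{4/(p+5)}\to\infty$ and $k/n\to0$. Suppose that the smallest eigenvalue of $A_{xx}(z)$ is simple for almost every $z$, with unit eigenvector $e(z)$. Then $\hat M\to\mathbb E\{e(Z)e(Z)^T\}$ in probability.*

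## 3 Estimation with bounded neighborhoods

### 3.1 General local rules

One might try to remove the reversal by centering the moments or by selecting a different local eigenvector. The next result treats such changes together.

Fix $k$. A *rule* is a bounded measurable map $\Phi$ from $\mathbb B^k$ to the symmetric $p\times p$ matrices with two properties. It is symmetric in its $k$ arguments. It changes to $O\Phi O^T$ when every $(\xi_j,\zeta_j)$ is replaced by $(O\xi_j,\pm\zeta_j)$, with a common orthogonal matrix $O$ and a common sign. Let $\hat M_\Phi$ be the average of $\Phi(v_1,\dots,v_k)$ over the $n$ observations.

**Theorem 5** *Let $p\ge4$. For each rule $\Phi$ there is a constant $c_\Phi$ such that, for every density satisfying (R),*
$$n^{2/D}\hat M_\Phi^\circ\to c_\Phi J^\circ\quad\text{in probability.}$$

Section 4.2 shows that either sign of $c_\Phi$ leads to failure in some regression. A generally valid rule must therefore have $c_\Phi=0$.

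### 3.2 Algorithm

The following rule does. For two scaled displacements, put
$$\psi(v_1,v_2)=(D+4)(\xi_1\zeta_1+\xi_2\zeta_2)-(D+2)(\xi_1\zeta_2+\xi_2\zeta_1).$$

1. For each observation, compute $v_1,\dots,v_4$ from its four nearest neighbors, with $h$ the distance to the fifth.
2. Summing over all permutations $\pi$ of $\{1,2,3,4\}$, form
$$\Phi^*=\frac1{24}\sum_\pi\psi(v_{\pi(1)},v_{\pi(2)})\,\psi(v_{\pi(3)},v_{\pi(4)})^T.$$
3. Average $\Phi^*$ over the observations and take the span of the $d$ leading eigenvectors.

**Theorem 6** *Assume (R) and $p\ge8$. For a constant $c>0$ depending only on $p$,*
$$n^{4/D}\hat M_{\Phi^*}\to c\int f^{1-4/D}\,\gamma\gamma^T\,dz\quad\text{in probability.}$$
*Consequently the subspace in step 3 converges to $\mathcal S_{Y|X}$.*

No bandwidth is chosen, and no linearity, constant covariance or exhaustiveness condition is needed. If $p<8$, one can append $8-p$ independent standard normal predictors. This preserves (R) and only pads the central subspace with zero coordinates.

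## 4 Examples

### 4.1 Example 1: The normal linear model

Take $g(x)=\beta^Tx$ in (2.3), with $\beta\ne0$. Put $r=|\beta|^2/\sigma^2$, so that $H(I_p)=1+r<\infty$.

**Corollary 7** *In this model, let $p\ge4$.*

1. *If $k\in\mathcal K_p$ and $k/n^{4/(p+5)}\to0$, the angle between $\hat{\mathcal S}$ and $\beta$ tends to $\pi/2$ in probability.*
2. *If $k/n^{4/(p+5)}\to\infty$ and $k/n\to0$, it tends to $0$ in probability.*

The first part is a case of Corollary 3. For the second, rotate $\beta$ onto the first coordinate vector $e_1$. Then
$$A_{xx}+I_p=s_xs_x^T-re_1e_1^T,$$
where $s_x=(s_1,s_\perp)$ has independent parts $s_1\sim N(0,1+r)$ and $s_\perp\sim N(0,I_{p-1})$. This matrix vanishes on the orthogonal complement of the plane spanned by $e_1$ and $(0,s_\perp)$. On that plane it is
$$\begin{pmatrix}s_1^2-r&s_1|s_\perp|\\ s_1|s_\perp|&|s_\perp|^2\end{pmatrix}.$$
The determinant is almost surely negative, so Theorem 4 applies.

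When $s_1^2<1+r$ and $|s_\perp|^2>1$, the first diagonal entry is the smaller one, and so $(e^Te_1)^2>1/2$. This event has probability at least $P(\chi_1^2<1)P(\chi_3^2>1)>0.68\times0.80$. Hence $m:=\mathbb E(e^Te_1)^2>1/4\ge1/p$. By rotational symmetry, $\mathbb E(ee^T)$ has eigenvalue $m$ on $e_1$ and eigenvalue $(1-m)/(p-1)<m$ on its complement. This proves the second part.

### 4.2 Example 2: A heteroscedastic model

Let $(X,\epsilon)\sim N(0,I_D)$ and $Y=e^{\ell(X_1)}\epsilon$, where $X_1$ is the first predictor, $\ell(x)=-\vartheta\cos x$ and $\vartheta>0$. Condition (R) holds, and $\mathcal S_{Y|X}=\mathrm{Span}(e_1)$. Integration by parts gives $J=-\nu^{-1}\int f^\nu\nabla_x^2\log f$, and here
$$\nabla_x^2\log f=-I_p+\{\ell''(\epsilon^2-1)-2\ell'^2\epsilon^2\}e_1e_1^T .$$
Under the density proportional to $f^\nu$, the error is $N(0,1/\nu)$ and independent of $X$, while $X_1$ has density proportional to $\exp\{-\nu x^2/2+(1-\nu)\ell(x)\}$. Thus $J$ is a positive multiple of $I_p+\Delta e_1e_1^T$, where
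$$\Delta=-(\nu^{-1}-1)e^{-1/(2\nu)}\vartheta+O(\vartheta^2).$$
For small $\vartheta$, the true direction belongs to the simple smallest eigenvalue of $J$. In Example 1 it belongs to the simple largest, by (2.4). Theorem 5 therefore gives the following.

**Corollary 8** *Let $p\ge4$ and $c_\Phi\ne0$. The leading eigenvector of $\hat M_\Phi$ is asymptotically orthogonal to the central subspace in Example 1 if $c_\Phi<0$, and in Example 2 with small $\vartheta$ if $c_\Phi>0$.*

## 5 Discussion

The population characterization of $\mathcal S_{Y|X}$ through $H$ is unaffected by these results. The difficulty arises in the local approximation. In a shrinking joint neighborhood, both moment matrices have isotropic means to leading order, so the eigenvector is decided by curvature and noise. Theorem 6 shows that the aim of a consistent, jointly local estimator with bounded neighborhoods can nevertheless be met.

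Our results are asymptotic and do not contradict the simulations in WYC. There $p=10$ and $n\le600$, so $n^{4/(p+5)}<6$ and the suggested $k$ is not small in our sense. We make no finite-sample claim for either estimator.

We expect $\kappa_{p,k}>0$ for all $k>p$. For each $p$, however, our proof leaves open finitely many values of $k$ beyond (2.2). We have also not treated $p\le3$, the critical order $k\asymp n^{4/(p+5)}$, standardization by sample moments, or categorical and multivariate responses.

## 6 Appendix: Proofs

Constants may depend on $p$ and $f$, but not on $n$ or $z$. They depend on $k$ only in the proofs of Theorems 5 and 6. We use the standard *isotropy fact*: a linear map from traceless symmetric matrices to symmetric matrices that commutes with orthogonal conjugation has the form $B\mapsto cB$.

### 6.1 The sign of $\kappa_{p,k}$

Let $\mathbb E_1$ denote expectation when $v_1$ is uniform on the unit sphere and $v_2,\dots,v_k$ are independently uniform on $\mathbb B$. Under both $\mathbb E_0$ and $\mathbb E_1$, the eigenvalues of $S^{-1}T$ are almost surely distinct. Indeed, for fixed $v_1$ with $\xi_1\ne0$, the discriminant of $\det(T-\lambda S)$ is a polynomial in the other points. It is nonzero when $\xi_1,\dots,\xi_p$ form a basis, $w_1,\dots,w_p$ are distinct and the remaining $\xi_j$ vanish.

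**Proposition 1, part 1**

Write $a=\eta^T\xi_1$, $\alpha=|\xi_1|^2$ and $w=w_1$, and let $\lambda$ be the largest eigenvalue of $S^{-1}T$. Since $\mathbb E_0\alpha=p/(p+3)$,
$$\kappa_{p,k}=k\{(p+3)^{-1}-\mathbb E_0a^2\}.\tag{6.1}$$
We compute $\mathbb E_1a^2$ exactly and then compare $\mathbb E_0a^2$ with it.

*Step 1: an identity on the sphere.* Let $B$ be traceless and symmetric. Let $\phi(t)$ be the $\mathbb E_0$-mean of $\eta^TB\eta$ after every $\xi_j$ is replaced by $e^{tB}\xi_j$. This replacement changes $\eta$ to $e^{-tB}\eta/|e^{-tB}\eta|$, so
$$\phi'(0)=-2\,\mathbb E_0\{\eta^TB^2\eta-(\eta^TB\eta)^2\}.$$
The transformed points are also independent and uniform on an ellipsoid with the same volume as $\mathbb B$. Its radius in the unit direction $(\xi,\zeta)$ is $1+t\,\xi^TB\xi+O(t^2)$. The integrand $\eta^TB\eta$ is bounded and is continuous at $\mathbb E_1$-almost every configuration. We may therefore differentiate the domain of integration. The ratio of surface area to volume of $\mathbb B$ is $D$, which gives
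$$\phi'(0)=kD\,\mathbb E_1\{(\eta^TB\eta)(\xi_1^TB\xi_1)\}.$$

Sum both expressions over an orthonormal basis $\{B_l\}$ of the traceless symmetric matrices, using
$$\sum_lB_l^2=\Big(\frac{p+1}2-\frac1p\Big)I_p,\qquad\sum_l(u^TB_lu)(\xi^TB_l\xi)=(u^T\xi)^2-\frac{|u|^2|\xi|^2}p .$$
We obtain $kD\,\mathbb E_1(a^2-\alpha/p)=-(p-1)$. As $\mathbb E_1\alpha=p/D$,
$$\mathbb E_1a^2=\frac{k-p+1}{kD}.\tag{6.2}$$

*Step 2: curves on which $\eta$ is constant.* We have $\sum_j(\lambda-w_j)(\eta^T\xi_j)^2=0$. Putting $t=\lambda-w$, exchangeability gives
$$\mathbb E_0a^2=\mathbb E_0\{(1-t)a^2\}.\tag{6.3}$$
Here $1-t\ge0$, because $\lambda\le1$.

Condition on $v_2,\dots,v_k$ and on $\theta=\xi_1/|\xi_1|$. These have the same law under $\mathbb E_0$ and $\mathbb E_1$, and are independent of $(\alpha,w)$. Under $\mathbb E_1$, we have $w=1-\alpha$ and $\alpha$ has the beta density $C\alpha^{p/2-1}(1-\alpha)^{-1/2}$. Under $\mathbb E_0$, the pair $(\alpha,w)$ has density $\frac D2C\alpha^{p/2-1}w^{-1/2}$ on $\alpha+w<1$, with the same $C$.

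Let $S'$ and $T'$ be the sums over $j\ge2$. Since $k>p$, the matrix $S'$ is almost surely positive definite. Define
$$\Lambda(\tau)=\max_{u\ne0}\frac{u^T(T'-\tau\theta\theta^T)u}{u^TS'u},\qquad W(\alpha,\tau)=\Lambda(\tau)-\frac\tau\alpha .$$
The function $\Lambda$ is Lipschitz and nonincreasing, so $\mu=-\Lambda'\ge0$ exists almost everywhere. Each $(\alpha,w)$ determines a unique $\tau$ with $w=W(\alpha,\tau)$. For that $\tau$,
$$\Lambda(\tau)S-T=\Lambda(\tau)S'-T'+\tau\theta\theta^T .$$
The right side is positive semidefinite and singular. Hence $\lambda=\Lambda(\tau)$ and $t=\tau/\alpha$, and $\eta$ spans the kernel of a matrix depending on $(\alpha,w)$ only through $\tau$. Thus $a^2=\alpha\,c(\tau)$ for a function $c\ge0$ common to both laws.

*Step 3: change of variables.* Let $I(\tau)=\{\alpha>0:0<W(\alpha,\tau)<1-\alpha\}$, and let $\mathcal T$ be the open set of $\tau\ne0$ for which $I(\tau)$ is nonempty. Since $|\partial_\tau W|=\mu+1/\alpha$, the conditional $\mathbb E_0$-mean of $(1-t)a^2$ is $\int_{\mathcal T}c\,m_0\,d\tau$, where
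$$m_0(\tau)=\frac{DC}2\int_{I(\tau)}\Big(1-\frac\tau\alpha\Big)\alpha^{p/2-1}W^{-1/2}(1+\mu\alpha)\,d\alpha .$$

For $\tau\in\mathcal T$, the set $I(\tau)$ is an interval. Its right endpoint $\alpha_0$ is the larger root of $\alpha^2-(1-\Lambda)\alpha-\tau=0$. Put $w_0=1-\alpha_0=W(\alpha_0,\tau)>0$ and $t_0=\tau/\alpha_0$. The other root is $-t_0$, so $\alpha_0+t_0>0$.

The map $\tau\mapsto\alpha_0$ is locally Lipschitz, with derivative $(1+\mu\alpha_0)/(\alpha_0+t_0)$ almost everywhere. It is injective, because $(\alpha_0,w_0)$ determines $\tau$. So the conditional $\mathbb E_1$-mean of $a^2$ is at least $\int_{\mathcal T}c\,m_1\,d\tau$, where
$$m_1(\tau)=C\alpha_0^{p/2}w_0^{-1/2}\,\frac{1+\mu\alpha_0}{\alpha_0+t_0}.$$
Substitute $\alpha=\alpha_0e^{-y}$, so that $I(\tau)$ becomes an interval $0<y<y_1$. Using $1+\mu\alpha\le1+\mu\alpha_0$ and $\alpha_0\le1$, we find
$$\frac{m_0}{m_1}\le\frac D2(1+t_0)\int_0^{y_1}(1-t_0e^y)\,e^{-py/2}\Big(\frac{w_0}{W}\Big)^{1/2}dy,\qquad W=\Lambda-t_0e^y .\tag{6.4}$$

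*Step 4: bounding the ratio.* Suppose $\tau<0$. Then $W\ge w_0$. With $u=-t_0\in(0,1)$ and $p\ge4$, the bound (6.4) is at most
$$\frac Dp(1-u)\Big(1+\frac{pu}{p-2}\Big)\le\frac Dp(1-u)(1+2u)\le\frac98\cdot\frac Dp .$$

Suppose $\tau>0$. Then $(1+t_0)(1-t_0e^y)\le1$. Moreover $W$ is concave in $y$ and vanishes at $y_1$, so $W/w_0\ge1-y/y_1$. The bound (6.4) is at most
$$\frac D2\int_0^{y_1}e^{-py/2}(1-y/y_1)^{-1/2}dy=\frac Dp\,2xF(x),\qquad x=\sqrt{py_1/2},$$
where $F(x)=e^{-x^2}\int_0^xe^{u^2}du$ is Dawson's integral.

We claim that $2xF(x)<9/7$ for all $x>0$. The function $e^{x^2}\{9/(14x)-F(x)\}$ has derivative $e^{x^2}\{2/7-9/(14x^2)\}$, so its minimum is at $x=3/2$. The minimum is positive, because $F(3/2)=0.42824\ldots<3/7$ (Abramowitz and Stegun 1964, Chapter 7).

In both cases $m_0<\frac{9D}{7p}m_1$. Integrating and using (6.2) and (6.3) gives $\mathbb E_0a^2<9(k-p+1)/(7pk)$. Now apply (6.1).

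**Proposition 1, part 2**

For a uniform point $(\xi,\zeta)$ of $\mathbb B$, a product of $j$ distinct squared coordinates has mean $1/\{(D+2)(D+4)\cdots(D+2j)\}$. Put $w=\zeta^2$ and $\lambda_*=1/(D+4)$. Then $\mathbb E_0\{(w-\lambda_*)\xi\xi^T\}=0$. For traceless symmetric $B$, the isotropy fact and evaluation of an off-diagonal entry give
$$\mathbb E_0\{(w-\lambda_*)\,\xi\xi^T\,\xi^TB\xi\}=2\chi B,\qquad\chi=\frac{(D+6)^{-1}-(D+4)^{-1}}{(D+2)(D+4)}<0.\tag{6.5}$$

By the central limit theorem, $k^{-1/2}(T-\lambda_*S,\ S^\circ)$ converges in law to a centered normal pair $(G,G')$. By the isotropy fact, the covariance of $G^\circ$ is a positive multiple of the identity on the traceless symmetric matrices. In particular, its eigenvalues are almost surely distinct. By (6.5), $\mathbb E(G'\mid G^\circ)=\varrho\,G^\circ$ with $\varrho<0$.

The vector $\eta$ maximizes $u^T(T-\lambda_*S)u/u^TSu$, and $S/k\to I_p/(D+2)$. So $\eta$ converges jointly with the pair, up to sign, to the leading eigenvector of $G^\circ$. Since $k^{-1/2}S^\circ$ is bounded in $L^2$,
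$$\kappa_{p,k}/\sqrt k=-\mathbb E_0(\eta^TS^\circ\eta)/\sqrt k\to-\varrho\,\mathbb E\lambda_{\max}(G^\circ)>0 .$$

### 6.2 Nearest neighbor expansions

Assume $k/n\to0$. By (R), we can choose $L(z)=C(1+|z|)^m\ge1$ such that $f\asymp f(z)$ on the ball of radius $1/L(z)$ about $z$. On this ball, the derivatives of $f$ of order $j\le4$ are $O(f(z)L(z)^j)$. All integrals $\int f^\varepsilon L^j$ with $\varepsilon>0$ are finite.

*Displacements.* Given $Z_i=z$ and $h$, the $v_j$, taken in random order, are independent with density proportional to $f(z+hv)$ on $\mathbb B$. Put $q_A(v)=v^TAv-\mathrm{tr}(A)/(D+2)$. When $hL\le1$, Taylor's theorem shows that their density relative to the uniform law is
$$1+h\,s^Tv+\tfrac12h^2q_A(v)+O(h^3L^3),\tag{6.6}$$
and that its even part is
$$1+\tfrac12h^2q_A(v)+O(h^4L^4).\tag{6.7}$$

*Radius.* Given $z$, the probability $U$ of the ball of radius $h$ about $z$ has the $\mathrm{Beta}(k+1,n-k-1)$ law. Let $\omega$ be the volume of $\mathbb B$, and put
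$$h_*=\min(h,1/L),\qquad\delta_j=\mathbb E\{(U/\omega)^{j/D}\}\asymp(k/n)^{j/D}.$$
For fixed $k$, the sequence $n^{j/D}\delta_j$ has a positive limit. The ratio $\omega f(z)h_*^D/U$ is bounded uniformly in $z$, and for each $z$ it tends to one as $U\to0$. Also, for every $\varepsilon>0$,
$$\mathbb E(U^{j/D};U>\varepsilon)\le\varepsilon^{-1}\mathbb E\,U^{1+j/D}=o(\delta_j).$$
Consequently
$$\mathbb E(h_*^j\mid z)\le C\delta_jf(z)^{-j/D},\qquad\mathbb E(h_*^j\mid z)/\delta_j\to f(z)^{-j/D}.\tag{6.8}$$

*Variance.* In the absence of distance ties, a point of $\mathbb R^D$ is among the $k+1$ nearest neighbors of at most $C_D(k+1)$ other sample points (Stone 1977; Biau and Devroye 2015). Replacing one observation therefore changes $O(k)$ of the summands of $\hat M_\Phi$. For uniformly bounded $\Phi$, the inequality of Efron and Stein (1981) gives
$$\hat M_\Phi-\mathbb E\hat M_\Phi=O_P(k/\sqrt n).\tag{6.9}$$

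### 6.3 The limit theorems

**Theorem 2**

Changing the sign of any one $v_j$ leaves $\eta\eta^T$ unchanged. So, when $hL\le1$, we may replace the density of each $v_j$ by its even part (6.7), which we write as $1+r(v)$. Then $\mathbb E_0r=0$ and $x:=\mathbb E_0r^2=O(h^4L^4)$. We have
$$\mathbb E_0\Big|\prod_j\{1+r(v_j)\}-1-\sum_jr(v_j)\Big|\le3kx .$$
For $kx\le1$ this holds because the mean square is $(1+x)^k-1-kx\le(kx)^2$. For $kx>1$ the left side is at most $2+\sqrt{kx}$. It follows that
$$\mathbb E(\eta\eta^T\mid z,h)=p^{-1}I_p+\tfrac12h^2\,\mathbb E_0\Big\{\eta\eta^T\sum_jq_A(v_j)\Big\}+O(kh^4L^4).$$

Split $q_A(v)$ into $\xi^TA_{xx}^\circ\xi$, the term $2\zeta\xi^TA_{xy}$, and a mean-zero function of $(|\xi|,\zeta)$. The second part contributes nothing, by the symmetry $\zeta\mapsto-\zeta$. The third contributes nothing, by rotation invariance.

For the first part, the isotropy fact gives $\mathbb E_0\{\eta\eta^T\mathrm{tr}(SB)\}=cB$ for traceless symmetric $B$. These matrices form a space of dimension $(p-1)(p+2)/2$. Taking the trace of the map on this space gives
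$$\tfrac12(p-1)(p+2)\,c=\mathbb E_0(\eta^TS^\circ\eta)=-\kappa_{p,k}.$$
Therefore
$$\mathbb E(\eta\eta^T\mid z,h)=p^{-1}I_p-\frac{\kappa_{p,k}\,h_*^2}{(p-1)(p+2)}A_{xx}^\circ+O(kh_*^4L^4).$$
This formula also holds when $hL>1$, since then $h_*L=1$ and every term is $O(k)$.

Now integrate, using (6.8), dominated convergence and $D>4$. Integration by parts gives $\int f^{-2/D}\nabla_x^2f=(2/D)J$. With (6.9), we obtain
$$\hat M=p^{-1}I_p-c_n\{J^\circ+o(1)\}+O(k\delta_4)+O_P(k/\sqrt n),\qquad c_n=\frac{2\kappa_{p,k}\,\delta_2}{D(p-1)(p+2)} .$$
By Proposition 1, $\kappa_{p,k}\asymp\sqrt k$ on $\mathcal K_p$. Divided by $c_n$, the two remainders have orders $\sqrt k(k/n)^{2/D}$ and $(k/n)^{1/2-2/D}$. The first tends to zero because $k=o(n^{4/(D+4)})$, and the second because $D>4$.

**Theorem 4**

Condition on $Z_i=z$. Since $k\to\infty$, we have $nU/k\to1$ in probability. Hence $h\to0$ and $kh^4\to\infty$ in probability. By (6.5), (6.7) and Chebyshev's inequality given $h$,
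$$\frac Sk\to\frac{I_p}{D+2},\qquad\frac{T-\lambda_*S}{kh^2}\to\chi A_{xx}^\circ(z)+c(z)I_p$$
in probability, for a scalar $c(z)$. Because $\chi<0$, it follows that $\eta_i\eta_i^T\to e(z)e(z)^T$ in probability for almost every $z$. Bounded convergence gives $\mathbb E\|\eta_i\eta_i^T-e(Z_i)e(Z_i)^T\|\to0$. The law of large numbers for $e(Z_i)e(Z_i)^T$ finishes the proof.

**Theorem 5**

By (6.6), when $hL\le1$ the joint density of $v_1,\dots,v_k$ relative to the uniform law is
$$1+h\sum_js^Tv_j+h^2\Big\{\tfrac12\sum_jq_A(v_j)+\sum_{j<l}v_j^Tss^Tv_l\Big\}+O(h^3L^3).$$
Rotation invariance gives $\mathbb E_0\Phi^\circ=0$. The term of order $h$ contributes nothing, because $\Phi$ is unchanged when all the $v_j$ change sign.

The two sums in braces are linear in the symmetric matrices $A$ and $ss^T$ respectively. Their $xy$ blocks contribute nothing, by the symmetry in $\zeta$. Their $yy$ entries, and the scalar parts of their $xx$ blocks, contribute multiples of $I_p$, which have no traceless part. By the isotropy fact there are constants $c_1,c_2$, depending only on $\Phi$, with
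$$\mathbb E(\Phi^\circ\mid z,h)=h_*^2\{c_1A_{xx}^\circ+c_2(s_xs_x^T)^\circ\}+O(h_*^3L^3).$$
As before, this remains true when $hL>1$. By (6.8), (6.9) and integration by parts,
$$\hat M_\Phi^\circ=\delta_2\{(2c_1/D+c_2)J^\circ+o(1)\}+O_P(n^{-1/2}).$$
The result follows because $D>4$.

**Theorem 6**

Given $(z,h)$, disjoint pairs of displacements are independent. Hence $\mathbb E(\Phi^*\mid z,h)=\bar\psi\bar\psi^T$, where $\bar\psi$ is the conditional mean of $\psi(v_1,v_2)$. By (6.6), up to errors $O(h_*^3L^3)$, the conditional means of $\xi$, $\zeta$ and $\xi\zeta$ are
$$\frac{h_*s_x}{D+2},\qquad\frac{h_*s_y}{D+2},\qquad\frac{h_*^2A_{xy}}{(D+2)(D+4)} .$$
Thus $\bar\psi=2h_*^2\gamma/(D+2)+O(h_*^3L^3)$, and
$$\mathbb E(\Phi^*\mid z,h)=\frac{4h_*^4}{(D+2)^2}\gamma\gamma^T+O(h_*^5L^5).$$
By (6.8) and (6.9),
$$\hat M_{\Phi^*}=\frac{4\delta_4}{(D+2)^2}\Big\{\int f^{1-4/D}\gamma\gamma^T\,dz+o(1)\Big\}+O_P(n^{-1/2}).$$
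Since $D>8$, the last term is $o_P(\delta_4)$. By (2.1) and continuity of $\gamma$, the integral is positive semidefinite with column space $\mathcal S_{Y|X}$. The span of the $d$ leading eigenvectors therefore converges to $\mathcal S_{Y|X}$.

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards: Washington.

Baptista, R., Marzouk, Y. and Zahm, O. (2022). Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670.

Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *The Annals of Statistics*, 47, 288–318.

Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer: Cham.

Cook, R. D. (1998). *Regression Graphics*. Wiley: New York.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9, 586–596.

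Hofmeyr, D. P. (2026). Efficient estimation of high information projections using nearest neighbours. arXiv:2608.25887.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Communications in Statistics – Theory and Methods*, 16, 863–876.

Hsing, T. (1999). Nearest neighbor inverse regression. *The Annals of Statistics*, 27, 697–731.

Hui, G. and Lindsay, B. G. (2010). Projection pursuit via white noise matrices. *Sankhyā* B, 72, 123–153.

Jones, M. C. (1996). The local dependence function. *Biometrika*, 83, 899–904.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association*, 86, 316–342.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, 5, 595–620.

Wang, H. and Xia, Y. (2008). Sliced regression for dimension reduction. *Journal of the American Statistical Association*, 103, 811–821.

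Wang, Q., Yin, X. and Critchley, F. (manuscript). A general sufficient dimension reduction approach via Hellinger integral of order two. The Open University.

Wang, Q., Yin, X. and Critchley, F. (2015). Dimension reduction based on the Hellinger integral. *Biometrika*, 102, 95–106.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *The Annals of Statistics*, 35, 2654–2690.

Xia, Y., Tong, H., Li, W. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society* B, 64, 363–410.
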